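# A Trichotomy for Multi-objective Optimization Problems with Convex Polynomials over an LMI Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a linear matrix inequality (LMI) with nonempty solution set $K$. We study all multi-objective problems with this constraint, convex polynomial objectives and any number of additional free variables. Their behaviour is determined by the linear images of $K$, and there are exactly three cases. If bounded subsets of these images always lift to bounded subsets of $K$, then every nonempty efficient set is contractible. If this fails but all the images are closed, then nonempty non-dominated sets remain contractible, while a union of components of an efficient set can have the homotopy type of any finite complex. If some image is not closed, then non-dominated sets also take all these homotopy types.

For a fixed LMI with algebraic entries, the last distinction also determines the complexity of deciding whether an efficient solution exists. In the first two cases this takes polynomial time over any fixed real number field. In the third it is complete for the existential theory of the reals, already for convex quadratic objectives over a suitable fixed number field. For one LMI of order two, the field can be taken to be $\mathbb Q$.

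*Key words and phrases.* multi-objective optimization, linear matrix inequality, SOS-convex polynomials, asymptotes, existential theory of the reals.

## 1. Introduction

Fix real symmetric matrices $A_0,\dots,A_n$ such that
$$K:=\Big\{x\in\mathbb R^n: A_0+\sum_{i=1}^n x_iA_i\succeq0\Big\}$$
is nonempty. By a *problem over $K$* we mean a problem
$$\operatorname{Min}_{\mathbb R^p_+}\ \big(f_1(x,v),\dots,f_p(x,v)\big)\quad\text{s.t.}\quad x\in K,\ v\in\mathbb R^l,\tag{1.1}$$
where $p$ and $l$ are arbitrary and the $f_j$ are convex polynomials. The variables $v$ are those that do not occur in the LMI. We write $z=(x,v)$, $X=K\times\mathbb R^l$ and $f=(f_1,\dots,f_p)$.

**Definition 1.1.** A point $z\in X$ is *efficient* if no $z'\in X$ has $f(z')\le f(z)$ and $f(z')\ne f(z)$. It is *weakly efficient* if no $z'\in X$ has $f_j(z')<f_j(z)$ for all $j$. These points form the sets $E$ and $W$, respectively, and $N:=f(E)$ is the *non-dominated set*.

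The hybrid method attaches to each $z\in X$ the scalar problem
$$\min_{z'\in X}\ \sum_{j=1}^p f_j(z')\quad\text{s.t.}\quad f(z')\le f(z),\tag{1.2}$$
whose optimal solutions are efficient. For SOS-convex objectives, and under a constraint qualification, Jiao, Lee, Ogata and Tanaka [15] recover such a solution from one semidefinite program. They assume that efficient solutions exist, and they leave aside the description of the whole set $E$. We address these two questions.

Both have reassuring answers for other kinds of constraints. Benson [6] tests existence by a single problem (1.2), and an existence criterion for convex polynomial constraints is given in [17]. Peleg [21] proved that $N$ is empty or contractible when $f(X)+\mathbb R^p_+$ is closed. Recently, Hieu [13] proved that $W$ is connected when the constraints are convex polynomial inequalities, and asked whether this holds for every closed convex feasible set. We determine exactly which LMIs retain these properties.

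**Definition 1.2.** A nonempty closed convex set $K$ is *asymptote-free* if $T(K)$ is closed for every linear map $T$. It has *bounded lifts* if, for every linear map $T$, each bounded subset of $T(K)$ lies in the image of a bounded subset of $K$.

The second property implies the first. We say that $K$ is of

- *type I* if it has bounded lifts;
- *type II* if it is asymptote-free but does not have bounded lifts;
- *type III* if it is not asymptote-free.

By Klee [16], type III means that some affine subspace misses $K$ and has distance zero from it. Bounded sets and polyhedra are of type I. Example 3.6 is of type II. Every non-polyhedral closed convex cone is of type III [19].

**Theorem 1.3.** *Let $p\ge2$ and let $S$ be a nonempty finite simplicial complex in $\mathbb R^{p-1}$.*

1. *If $K$ is of type I, then for every problem over $K$ the sets $E$ and $N$ are empty or contractible, and $W$ is empty or path-connected.*
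2. *If $K$ is of type II, then $N$ is always empty or contractible. However, some problem over $K$ with $p$ SOS-convex objectives has $E=W$ and has a union of connected components of $E$ that is homotopy equivalent to $S$.*
3. *If $K$ is of type III, then some problem over $K$ with $p$ SOS-convex objectives has $E=W$ and has both $E$ and $N$ homotopy equivalent to $S$.*

For a fixed real number field $\mathbb F$, let $\mathrm{EFF}(K,\mathbb F)$ be the following decision problem. The input consists of polynomials $f_1,\dots,f_p\in\mathbb F[x,v]$, listed by their monomials and promised to be convex. The question is whether $E\ne\emptyset$. We use the Turing model. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the existential theory of the reals.

**Theorem 1.4.** *Suppose that the entries of $A_0,\dots,A_n$ are algebraic.*

1. *If $K$ is of type I or II, then $\mathrm{EFF}(K,\mathbb F)$ is solvable in polynomial time for every fixed $\mathbb F$.*
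2. *If $K$ is of type III, then there is an $\mathbb F$ for which $\mathrm{EFF}(K,\mathbb F)$ is $\exists\mathbb R$-complete, even for convex quadratic objectives. If linear constraints over $\mathbb F$ may be added to (1.1), then existence is NP-hard for two linear objectives.*

For instance, with rational convex quadratic objectives, the single constraint
$$\begin{pmatrix}x_1&1\\1&x_2\end{pmatrix}\succeq0\tag{1.3}$$
makes existence as hard as the real solvability of an arbitrary polynomial system.

The closest earlier results concern one objective. Asymptote-free sets are those on which bounded-below convex quadratics attain their infima [18]. Testing attainment is NP-hard for nonconvex polynomial programs [3], while for semidefinite programs it reduces to semidefinite feasibility by Ramana's duality [22]. In Theorem 1.4 all data are convex, and the hardness comes from the choice of a trade-off between the objectives.

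Section 2 collects the tools. Section 3 proves the two theorems, using only that $K$ is closed, convex and semialgebraic. Section 4 records what remains open.

## 2. Preliminaries

We write $\Delta=\{w\in\mathbb R^p_+:\sum_j w_j=1\}$, $f_w=\sum_jw_jf_j$ and $Y=f(X)+\mathbb R^p_+$. The set $Y$ is convex, and $N$ is its set of minimal points. By separation, $W$ is the union of the sets $\operatorname{argmin}_Xf_w$ over $w\in\Delta$. The same holds with any convex feasible set in place of $X$.

A polynomial $g$ is *SOS-convex* if $d^T\nabla^2g(z)d$ is a sum of squares in $(z,d)$. For a convex polynomial $g$, define the subspace
$$V(g):=\{d:\nabla g(z)\cdot d\text{ does not depend on }z\}=\{d:\nabla^2g(z)d=0\text{ for all }z\}.$$
It is computed from the coefficients of $g$ by linear algebra.

**Lemma 2.1** (see [13, Lemma 2]). *If a convex polynomial $g$ is bounded above on a half-line with direction $d$, then there is $\gamma\ge0$ such that $g(z+td)=g(z)-\gamma t$ for all $z$ and $t$.*

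**Lemma 2.2** [21]. *The set of minimal points of a closed convex subset of $\mathbb R^p$ is empty or contractible.*

The next statement is a special case of Smale's Vietoris theorem.

**Lemma 2.3** [25]. *If a compact semialgebraic set maps continuously onto a contractible compact semialgebraic set, with convex fibres, then it is contractible.*

We also need two standard constructions.

**Lemma 2.4.** *Let $A$ be a compact semialgebraic subset of a semialgebraic set $Z$. Then $Z$ has a compact semialgebraic deformation retract containing $A$.*

*Proof.* We may assume that $Z$ is bounded. Triangulate its closure compatibly with $Z$ and $A$ [7, Theorem 9.2.1]. In the barycentric subdivision, take the full subcomplex spanned by the barycentres lying in $Z$. It lies in $Z$ and contains $A$. Shrinking the other barycentric coordinates to zero deforms $Z$ onto it. □

**Lemma 2.5.** *For every nonempty finite simplicial complex $S$ in $\mathbb R^r$, there is a polynomial $\theta\le1$ such that $\{\theta>0\}$ is bounded and homotopy equivalent to $S$.*

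*Proof.* Let $M$ be a smooth compact regular neighbourhood of $S$, contained in $\{|a|<R\}$. Let $\theta_0$ be a smooth function that is positive in the interior of $M$, is negative outside $M$, and has $0$ as a regular value. Choose a polynomial $\theta_1$ that is $C^1$-close to $\theta_0$ on $\{|a|\le3R\}$.

For large $k$, the polynomial $\theta=\theta_1-(|a|/2R)^{2k}$ is negative on $\{|a|\ge R\}$ and $C^1$-close to $\theta_0$ on $\{|a|\le R\}$. Hence $\{\theta>0\}$ is diffeomorphic to the interior of $M$. Finally, rescale $\theta$. □

We use the following facts from complexity theory.

- **(C1)** A problem lies in $\exists\mathbb R$ if and only if it has real certificates that a real RAM can verify in polynomial time [10].
- **(C2)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^M$ [1].
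- **(C3)** Let an integer polynomial of degree at most four in $k$ variables have coefficients of bit size at most $\tau$. If it is positive on $\{a\ge0:\sum a_i\le1\}$, then its minimum there is at least $2^{-\tau2^{O(k)}}$, with an explicit constant [14].
- **(C4)** Linear programming over a fixed real number field takes polynomial time [4].
- **(C5)** The minimum over a cube of a convex function on $\mathbb R^n$, given by an approximate evaluation oracle, can be found within $\delta$ in oracle time polynomial in $\log(1/\delta)$ and the encoding length of the cube [12, Theorem 4.3.13].

## 3. Main results: classifying the constraints of problem (1.1)

### 3.1. Constraints without asymptotes

Both properties in Definition 1.2 pass to linear images. They also pass from $K$ to $K\times\mathbb R^l$. Indeed, let $T(x,v)=T_1x+T_2v$, and let $P$ be the orthogonal projection onto $(\operatorname{im}T_2)^\perp$. Then
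$$T(K\times\mathbb R^l)=P^{-1}(PT_1K).$$
A bounded lift $x$ of $Py$ is completed to a bounded lift of $y$ by the least-norm solution $v$ of $T_2v=y-T_1x$.

The induction below follows Belousov and Klatte [5], and the closedness assertion is in the spirit of [18]. What matters here is that the induction also preserves bounded lifts.

**Lemma 3.1.** *Let $Z\subseteq\mathbb R^k$ be asymptote-free, and let $g=(g_1,\dots,g_r)$ consist of convex polynomials. Then $g(Z)+\mathbb R^r_+$ is closed. If $Z$ has bounded lifts, then for each bounded $B\subseteq g(Z)+\mathbb R^r_+$ there is $R$ such that every $y\in B$ satisfies $y\ge g(z)$ for some $z\in Z$ with $|z|\le R$.*

*Proof.* We use induction on $k$. The cases $k=0$ and $r=0$ are trivial. If all the sets $\{z\in Z:\max_ig_i(z)\le c\}$ are bounded, both assertions follow by compactness.

Otherwise one of these sets contains a half-line, with direction $d\ne0$. Then $Z+\mathbb R_+d\subseteq Z$, and Lemma 2.1 gives $g_i(z+td)=g_i(z)-\gamma_it$ with $\gamma_i\ge0$. Let $J=\{i:\gamma_i=0\}$, and let $T$ be the orthogonal projection onto $d^\perp$. Then $g_J=g_J\circ T$. We claim that
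$$y\in g(Z)+\mathbb R^r_+\iff y_J\in g_J(TZ)+\mathbb R^J_+ .$$
The forward implication is clear. Conversely, if $z\in Z$ and $g_J(Tz)\le y_J$, then $g(z+td)\le y$ for
$$t=\max\big(\{0\}\cup\{(g_i(z)-y_i)/\gamma_i:i\notin J\}\big).$$

Closedness now follows from the induction hypothesis for $TZ$. For the second assertion, let $y$ range over $B$. The induction hypothesis lets us choose $Tz$ in a bounded set. Bounded lifts let us choose $z$ in a bounded set, and then $t$ is bounded as well. □

Put $V=\bigcap_jV(f_j)$ and $c_j=\nabla f_j(0)$, and define
$$B(K):=\{\lambda\in\mathbb R^n:\inf_{x\in K}\lambda\cdot x>-\infty\}.$$

**Theorem 3.2.** *Let $K$ be asymptote-free. For every problem over $K$, the set $Y$ is closed and the following are equivalent:*

- (a) *$E\ne\emptyset$;*
- (b) *problem (1.2) has an optimal solution for some $z\in X$;*
- (c) *problem (1.2) has an optimal solution for every $z\in X$;*
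- (d) *$f_w$ is bounded below on $X$ for some $w$ with all $w_j>0$;*
- (e) *$B(K)$ meets the polyhedron*
$$Q:=\Big\{\lambda\in\mathbb R^n:\ \sum_jw_jc_j-(\lambda,0)\in V^\perp\text{ for some }w_1,\dots,w_p\ge1\Big\}.$$

*Proof.* The set $Y$ is closed by Lemma 3.1, and (c)⇒(b)⇒(a) is immediate.

(a)⇒(d). The vectors $w$ with $\inf_{y\in Y}w\cdot y>-\infty$ form a convex cone in $\mathbb R^p_+$. Suppose that they all have $w_j=0$ for some fixed $j$. Since $Y$ is an intersection of half-spaces, it is then invariant under decreasing the $j$th coordinate, which contradicts (a). So for each $j$ the cone contains a vector with $w_j>0$. Add these vectors.

(d)⇒(c). The set $\{y\in Y:y\le f(z)\}$ is nonempty and closed, and it is bounded by (d). Minimize $\sum_jy_j$ on it. Any $z'\in X$ with $f(z')$ below a minimizer solves (1.2).

(d)⇒(e). Rescale so that all $w_j\ge1$. By Fenchel duality [23, Theorem 31.1], there is $\zeta$ such that $f_w(z)-\zeta\cdot z$ is bounded below everywhere and $\zeta\cdot z$ is bounded below on $X$. The second property gives $\zeta=(\lambda,0)$ with $\lambda\in B(K)$. The first gives $(\sum_jw_jc_j-\zeta)\cdot d=0$ for all $d\in V$.

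(e)⇒(d). The polynomial $h=f_w-\lambda\cdot x$ is constant along $V$. Since all $w_j>0$ and the Hessians are positive semidefinite, $V(h)=V$. By Lemma 2.1, the sublevel sets of $h$ in $V^\perp$ contain no half-line, so they are compact. Thus $h$ is bounded below, and $f_w=h+\lambda\cdot x$ is bounded below on $X$. □

Condition (e) lives in the fixed space $\mathbb R^n$. The polyhedron $Q$ may have exponentially many facets, and $B(K)$ need not be closed. Helly's theorem deals with both difficulties.

**Theorem 3.3.** *If $K$ is asymptote-free and the $A_i$ have algebraic entries, then $\mathrm{EFF}(K,\mathbb F)$ is solvable in polynomial time.*

*Proof.* Let $L$ be the input length. In this proof, norms and distances refer to the maximum norm. The set $Q$ is the projection of a polyhedron over $\mathbb F$ that can be written down in polynomial time. By (C4) we can test whether it is empty, so assume that it is not.

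By Farkas' lemma and Cramer's rule, $Q$ is defined by finitely many linear inequalities, each of bit size $\operatorname{poly}(L)$. We do not compute them. Let $\mathcal Q$ be the family of polyhedra defined by at most $n+1$ of these inequalities. For $t\ge0$, put
$$G_t=\{\lambda:\|\lambda\|\le t,\ \lambda\cdot x\ge-t\text{ for all }x\in K\}.$$
These sets are nonempty, compact, convex and increasing, and their union is $B(K)$.

For $Q'\in\mathcal Q$, consider
$$\tau(Q')=\inf\{t:Q'\cap G_t\ne\emptyset\}\qquad\text{and}\qquad\operatorname{dist}(Q',G_t).$$
Where finite, these are semialgebraic functions of $t$ and of the coefficients of the $n+1$ inequalities. Their graphs are described by integer polynomials that depend only on $K$. Each value is therefore a root of a nonzero specialization of one of these polynomials.

Nonzero elements of $\mathbb F$ of polynomial bit size have modulus between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. Cauchy's root bound thus gives a computable integer $t=2^{\operatorname{poly}(L)}$ that exceeds every finite $\tau(Q')$. For this $t$, it also gives a computable $\delta=2^{-\operatorname{poly}(L)}$ such that each $\operatorname{dist}(Q',G_t)$ is zero or at least $\delta$.

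If $Q$ meets $B(K)$, then every $Q'\in\mathcal Q$ meets $G_t$, so $Q$ meets $G_t$ by Helly's theorem. If $Q$ misses $B(K)$, then Helly's theorem gives some $Q'\in\mathcal Q$ that misses $G_t$, so $\operatorname{dist}(Q,G_t)\ge\delta$. Hence the minimum over $[-t,t]^n$ of the convex function
$$\lambda\longmapsto\operatorname{dist}(\lambda,Q)+\operatorname{dist}(\lambda,G_t)$$
is zero if (e) holds, and at least $\delta$ otherwise.

The first term is evaluated by (C4). The second is approximated by bisection, using a fixed quantifier-free formula. Now (C5) distinguishes the two cases. □

This proves Theorem 1.4(1). We turn to the positive assertions of Theorem 1.3.

**Theorem 3.4.** *If $K$ is asymptote-free, then $N$ is empty or contractible. If $K$ has bounded lifts, then $E$ is empty or contractible, and $W$ is empty or path-connected.*

*Proof.* The first assertion follows from Lemma 2.2, since $Y$ is closed.

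Suppose that $K$ has bounded lifts and $E\ne\emptyset$. By Lemma 2.4, choose a compact semialgebraic deformation retract $A$ of $E$, and then one $B$ of $N$ containing $f(A)$. The set $B$ is contractible. Take $R$ as in Lemma 3.1 for $B$, and so large that $A$ is contained in
$$E':=\{z\in X:f(z)\in B,\ |z|\le R\}\subseteq E.$$

Every $y\in B$ is non-dominated, so the fibre of $f\colon E'\to B$ over $y$ equals $\{z\in X:f(z)\le y,\ |z|\le R\}$. This set is nonempty and convex. By Lemma 2.3, $E'$ is contractible. The homotopy equivalence $A\hookrightarrow E$ factors through $E'$, so $E$ is contractible.

For $W$ we use the reduction to two objectives from [13]. Let $z$ and $z'$ minimize $f_w$ and $f_{w'}$, where $w,w'\in\Delta$. The problem with objectives $(f_w,f_{w'})$ satisfies (d). Its efficient set is thus contractible, and it lies in $W$. By (c), it meets both $\operatorname{argmin}_Xf_w$ and $\operatorname{argmin}_Xf_{w'}$. These are convex subsets of $W$ containing $z$ and $z'$. □

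*Remark 3.5.* Apply Lemma 3.1 to $g=(T,-T,h)$, where $T$ is linear. It shows that both properties in Definition 1.2 survive the addition of consistent convex polynomial constraints $h\le0$. In particular, nonempty sets defined by such constraints are of type I, so Theorem 3.4 contains the theorem of [13].

The following example shows that type II occurs. It also gives a negative answer to the question from [13] quoted in Section 1.

**Example 3.6.** Let $K\subseteq\mathbb R^4$ be defined by
$$\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&x_2\\x_2&x_3\end{pmatrix}\succeq0,\qquad\begin{pmatrix}x_3&x_1\\x_1&x_4\end{pmatrix}\succeq0,\qquad x_3\le1 .$$
Its projection to the first three coordinates is the compact set $\{x_1^2\le x_2,\ x_2^2\le x_3\le1\}$. Its recession cone is the ray through $d=(0,0,0,1)$. If $Td=0$, then $T(K)$ is compact. If $Td\neq0$, then $T(K)$ is closed by [23, Theorem 9.1]. The point $(t,t^2,t^4)$, with $0<|t|\le1$, lifts only with $x_4\ge t^{-2}$. So $K$ is of type II.

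Take $f_1=x_3+x_1$ and $f_2=x_3-x_1$. Every weighted sum attains its minimum, and
$$E=W=\{(0,0,0,s):s\ge0\}\cup\{(t,t^2,t^4,s):0<|t|\le4^{-1/3},\ s\ge t^{-2}\}.$$
This set has three connected components, although $N$ is an arc.

### 3.2. Efficient sets of arbitrary homotopy type

We first build an unconstrained problem with a prescribed efficient set, and then couple it to $K$ by a quadratic term. Throughout, $T$ is a linear map and $D=T(K)$.

**Lemma 3.7.** *Let $h_1,\dots,h_p$ be strongly convex polynomials in $v$, let $\ell$ be an affine map, and put*
$$f_j(x,v)=h_j(v)+|Tx-\ell(v)|^2.\tag{3.1}$$
*Then $E=W$. This set consists of the points $(x,v)\in X$ such that $v$ minimizes $h_w+\operatorname{dist}(\ell(\cdot),D)^2$ for some $w\in\Delta$, and $|Tx-\ell(v)|=\operatorname{dist}(\ell(v),D)$.*

*Proof.* Taking the infimum over $x$ shows that, for each $w$, these conditions describe $\operatorname{argmin}_Xf_w$. The minimizer $v$ is unique by strong convexity, so $f$ is constant on $\operatorname{argmin}_Xf_w$. A point dominating a member of this set would belong to the set too. Hence all its members are efficient. □

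The next lemma shows that any asymptote can be used to impose a strict inequality on an efficient set.

**Lemma 3.8.** *Let $K$ be of type III. There are a linear map $T$ and vectors $q,u$ such that*
$$q\notin D,\qquad q+su\in\operatorname{ri}D\ \ (0<s\le1),\qquad u\cdot(y-q)\ge0\ \ (y\in D).\tag{3.2}$$
*They can be chosen with algebraic entries if the $A_i$ have algebraic entries.*

*Moreover, let the $h_j$ be as in Lemma 3.7, and let $v(w)$ be the minimizer of $h_w$. Let $\sigma$ be an affine function with $\sigma(v(w))\le1$ on $\Delta$. Then problem (3.1) with $\ell=q+\sigma u$ has*
$$E=W=\{(x,v(w)):w\in\Delta,\ \sigma(v(w))>0,\ x\in K,\ Tx=\ell(v(w))\}.$$

*Proof.* Choose $T$ with $D$ not closed, and take $q\in\operatorname{cl}D\setminus D$. Work in the linear span of $D-q$. Let $O$ be the open convex cone generated by $\operatorname{ri}D-q$, and let $O^*$ be its dual cone.

If $O\cap O^*$ were empty, some $a\ne0$ would be nonnegative on $O$ and nonpositive on $O^*$. Then $a\in O^*$ and $|a|^2\le0$, which is absurd. So we may choose $u\in O\cap O^*$, scaled so that $q+u\in\operatorname{ri}D$. This gives (3.2). The conditions are first-order, so the transfer principle for real closed fields gives the algebraic version.

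Put $\psi(s)=\operatorname{dist}(q+su,D)^2$. This function is convex and vanishes on $[0,1]$, so it is nondecreasing on $[0,\infty)$. For $s\le0$ and $y\in D$,
$$|y-q-su|^2\ge|y-q|^2+s^2|u|^2>s^2|u|^2 .$$
Since $q\in\operatorname{cl}D$, the distance defining $\psi(s)$ is not attained when $s\le0$.

Fix $w\in\Delta$. If $\sigma(v(w))>0$, then $v(w)$ minimizes both $h_w$ and $\psi\circ\sigma$. Lemma 3.7 then gives exactly the stated points.

Suppose that $\sigma(v(w))\le0$ and that $(x,v)$ minimizes $f_w$. The distance is attained, so $\sigma(v)>0$. A short step from $v$ towards $v(w)$ strictly decreases $h_w$ and does not increase $\psi\circ\sigma$. This is a contradiction, so $f_w$ has no minimizer. □

For type II, a curve takes the place of the segment $q+su$.

**Lemma 3.9.** *Suppose that $K$ does not have bounded lifts. Then there are a linear map $T$ and a polynomial curve $\gamma$ such that $\gamma(t)\in\operatorname{ri}D$ for $0<t\le1$, and*
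$$\mu(\gamma(t))\to\infty\ \text{ as }t\downarrow0,\qquad\text{where }\ \mu(y)=\min\{|x|:x\in K,\ Tx=y\}.$$

*Proof.* Choose $T$ such that $\mu$ is unbounded on a bounded subset of $D$. The sublevel sets of $\mu$ are compact, and $\operatorname{ri}D$ is dense in $D$. Hence $\mu$ is also unbounded on a bounded subset of $\operatorname{ri}D$. The semialgebraic set
$$\Omega=\{(y,r):y\in\operatorname{ri}D,\ r>0,\ \mu(y)>1/r\}$$
is therefore open in $\operatorname{aff}D\times\mathbb R$ and has some point $(q,0)$ in its closure.

Describe $\Omega$ by sign conditions on nonzero polynomials on this affine space. Deleting their zeros leaves a dense subset of $\Omega$. So $(q,0)$ lies in the closure of a set $\{g_1>0,\dots,g_s>0\}\subseteq\Omega$.

The Nash curve selection lemma [7, Proposition 8.1.13] gives an analytic curve that starts at $(q,0)$ and lies in this set for small $t>0$. A Taylor polynomial of sufficiently high order has the same property. Rescale $t$ and take the $y$-component. □

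We now realize an arbitrary polynomial graph by SOS-convex objectives. Adding a large multiple of one polynomial to obtain SOS-convexity is a device also used in [2].

**Lemma 3.10.** *Let $P\colon\mathbb R^r\to\mathbb R^k$ be a polynomial map. There is a strongly convex, SOS-convex polynomial $\Phi(a,b)$ such that $\Phi(a,\cdot)$ is minimized at $b=P(a)$ for every $a$.*

*Proof.* Put $G=(1+|a|^2+|P|^2)P$, choose an integer $d\ge\max(1,\deg G)$, and set
$$\Phi(a,b)=(1+|a|^2+|b|^2)^2-4\,b\cdot G(a)+M(1+|a|^2)^{d+1},\qquad M>0.$$
Then $\nabla_b\Phi$ vanishes at $b=P(a)$.

Consider the Hessian form of $\Phi$ in the direction $(\alpha,\beta)$. It equals a sum of squares plus
$$2|\alpha|^2+4|\beta|^2+4|b|^2|\alpha|^2-\sum_i\big(8\beta_i\nabla G_i\cdot\alpha+4b_i\,\alpha^T\nabla^2G_i\,\alpha\big)+M(1+|a|^2)^d|\alpha|^2 .$$
Completing squares turns this expression into
$$2|\alpha|^2+2|\beta|^2+\sum_i\Big(2(\beta_i-2\nabla G_i\cdot\alpha)^2+|2b_i\alpha-\nabla^2G_i\,\alpha|^2\Big)+H,$$
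where
$$H=M(1+|a|^2)^d|\alpha|^2-\sum_i\big(8(\nabla G_i\cdot\alpha)^2+|\nabla^2G_i\,\alpha|^2\big).$$

Regard $H$ as a quadratic form in the monomials $a^\nu\alpha_j$ with $|\nu|\le d$. Its first term is $M$ times a positive definite diagonal form. Hence $H$ is a sum of squares for large $M$. Then $\Phi$ is SOS-convex and $\nabla^2\Phi\succeq2I$. □

**Theorem 3.11.** *The problems described in parts (2) and (3) of Theorem 1.3 exist.*

*Proof.* Put $r=p-1$, take $\theta$ from Lemma 2.5, and let $U=\{\theta>0\}\subseteq\mathbb R^r$.

Given a polynomial map $P$, take $\Phi$ from Lemma 3.10 and put $\varphi(a)=\Phi(a,P(a))=\min_b\Phi(a,b)$. Choose affinely independent $m_1,\dots,m_p\in\mathbb R^r$ whose convex hull contains the bounded set $\nabla\varphi(U)$. With $v=(a,b)$, define
$$h_j(a,b)=\Phi(a,b)-m_j\cdot a .$$
The minimizer of $h_w$ is $(a,P(a))$, where $\nabla\varphi(a)=\sum_jw_jm_j$. Every $a\in U$ arises from some $w\in\Delta$. The objectives (3.1) are SOS-convex, and $E=W$ by Lemma 3.7.

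We shall also use a continuous section $\varsigma\colon\operatorname{ri}D\to K$ of $T$. To obtain it, lift the vertices of a small simplex around each point, extend affinely, and glue by a partition of unity.

*Type III.* Take $P=\theta$, and apply Lemma 3.8 with $\sigma(a,b)=b$. This gives
$$E=\{(x,a,\theta(a)):a\in U,\ x\in K,\ Tx=q+\theta(a)u\}.$$
Moving $x$ linearly to $\varsigma(Tx)$ deforms $E$ onto a copy of $U$. Moreover,
$$N=\{(\varphi(a)-m_j\cdot a)_{j=1}^p:a\in U\}.$$
The differences of the coordinates determine $a$ linearly, so $N$ is homeomorphic to $U$.

*Type II.* Take $T$ and $\gamma$ from Lemma 3.9, and put $P=\gamma\circ\theta$ and $\ell(a,b)=b$. Let $E_+$ be the set of efficient points with $a\in U$. It is open in $E$.

For $a\in U$, the point $b=P(a)$ minimizes both $\Phi(a,\cdot)$ and $\operatorname{dist}(\cdot,D)^2$. Lemma 3.7 therefore gives
$$E_+=\{(x,a,P(a)):a\in U,\ x\in K,\ Tx=\gamma(\theta(a))\}.$$
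As before, $E_+$ deforms onto a copy of $U$.

Along a convergent sequence in $E_+$, the norm $|x|$ is bounded. By Lemma 3.9, $\theta(a)$ stays away from zero, so the limit lies in $E_+$. Thus $E_+$ is also closed, and it is a union of components of $E$. □

This completes the proof of Theorem 1.3.

### 3.3. Existence in the presence of an asymptote

In this subsection the $A_i$ have algebraic entries.

**Proposition 3.12.** *For every such $K$ and every $\mathbb F$, the problem $\mathrm{EFF}(K,\mathbb F)$ lies in $\exists\mathbb R$.*

*Proof.* For $J\subseteq\{1,\dots,p\}$, let $L_J$ be the space of directions along which all $f_j$, $j\in J$, are constant. It is computed by linear algebra. We claim that $z\in X$ is efficient if and only if there are sets
$$\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_r=\{1,\dots,p\}$$
and vectors $w^i\ge0$ with support $J_i\setminus J_{i-1}$, such that $z$ minimizes $f_{w^i}$ on $X\cap(z+L_{J_{i-1}})$ for each $i$.

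If $z$ is efficient, then it is efficient on $X\cap(z+L_{J_{i-1}})$ for the objectives outside $J_{i-1}$. Separation supplies $w^i$, and we continue until all indices are used.

Conversely, let $z'\in X$ satisfy $f(z')\le f(z)$, and suppose that $z'-z\in L_{J_{i-1}}$. On the segment $[z,z']$ we have $f\le f(z)$ and $f_{w^i}\ge f_{w^i}(z)$. So each $f_j$ with $w^i_j>0$ is constant on the segment, and hence on its line. Lemma 2.1 gives $z'-z\in L_{J_i}$. By induction, $f(z')=f(z)$. This proves the claim.

It remains to certify that $z=(x,v)$ minimizes a convex polynomial $g$ on $X\cap(z+L)$, for a given subspace $L$. Write $d_x$ for the $x$-part of $d$, and put $L'=\{d_x:d\in L\}$. The first-order optimality condition says that there is $\lambda\in\mathbb R^n$ with
$$\nabla g(z)\cdot d=\lambda\cdot d_x\ \ (d\in L),\qquad\lambda\cdot e\ge0\ \ (e\in L',\ x+e\in K).$$
The first requirement is linear algebra. The second is a first-order condition on $x$, $\lambda$ and $n$ vectors spanning $L'$. Since $n$ is fixed, it is given by a fixed quantifier-free formula. A generator of $\mathbb F$ can be guessed and checked, so (C1) applies. □

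From now on $K$ is of type III. Fix algebraic $T,q,u$ as in Lemma 3.8, and let $\mathbb F$ be generated by their entries.

The reduction encodes multiplication by the vanishing of a minor of a positive definite matrix, as is done for Gaussian conditional independence in [8]. It passes from equations to a strict inequality by repeated squaring, as in [24].

**Theorem 3.13.** *The problem $\mathrm{EFF}(K,\mathbb F)$ is $\exists\mathbb R$-hard for convex quadratic objectives.*

*Proof.* We start from a system as in (C2), with $M$ unknowns.

*Step 1: equations on the simplex of weights.* Write the coordinates of $w\in\Delta$ as
$$w=(\alpha_1,\dots,\alpha_M,\ \alpha'_1,\dots,\alpha'_M,\ e_0,\dots,e_L,\ w_*),$$
where $L$ is chosen below. Substitute $\xi_i=\frac12+3M\alpha_i$ in the system, and add the equations $\alpha_i+\alpha_i'=1/(2M)$. Call the result the *main equations*. They are solvable on $\Delta$ exactly when the original system is solvable in $[\frac12,2]^M$.

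The main equations involve only $\alpha$ and $\alpha'$. Apply (C3) to the sum of their squared residuals, after clearing denominators. We obtain a computable $L$ of polynomial magnitude with this property: if some $w\in\Delta$ satisfies every main equation up to an error of $3^{1-2^L}$, then the original system is solvable.

Add the equations $e_{i+1}=e_i^2/4$ for $0\le i<L$. Write all the equations as
$$r_k:=c_k-a_kb_k=0,\qquad k=1,\dots,m,$$
where $a_k,b_k,c_k$ are rational affine functions of $w$. Also put $a_0=b_0=0$ and $c_0=r_0=e_L$. Choose a rational $\kappa\in(0,1]$ of polynomial bit size such that $|\kappa a_k|$, $|\kappa b_k|$ and $|\kappa^2c_k|$ are at most $1/4$ on $\Delta$.

*Step 2: residuals as coordinates of a minimizer.* For $|a|,|b|,|c|\le1/4$, the matrices
$$H=\begin{pmatrix}1&a&c\\a&1&b\\c&b&1\end{pmatrix},\qquad H'=\begin{pmatrix}1&a\\a&1\end{pmatrix}$$
are positive definite, and
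$$(H^{-1})_{11}-(H'^{-1})_{11}=\frac{(c-ab)^2}{(1-a^2)\det H}.\tag{3.3}$$
The denominator lies in $[\frac12,1]$. Let $H_k(w)$ and $H_k'(w)$ be these matrices at $(a,b,c)=(\kappa a_k,\kappa b_k,\kappa^2c_k)$, and let $\rho_k(w)$ be the value of (3.3). Then
$$\kappa^4r_k^2\le\rho_k\le2\kappa^4r_k^2 .$$

Take free variables $v=(v_k,v_k')_{k=0}^m$, with $v_k\in\mathbb R^3$ and $v_k'\in\mathbb R^2$. Let $\omega_j$ be the $j$th vertex of $\Delta$, and put
$$h_j(v)=\sum_{k=0}^m\Big(v_k^TH_k(\omega_j)v_k-2v_{k,1}+v_k'^TH'_k(\omega_j)v'_k-2v'_{k,1}\Big).$$
These are strongly convex quadratics. The matrices are affine in $w$, so the minimizer $v(w)$ of $h_w$ consists of the first columns of the matrices $H_k(w)^{-1}$ and $H'_k(w)^{-1}$. Hence the linear function
$$\sigma(v)=\tfrac1{32}(v_{0,1}-v'_{0,1})-\sum_{k=1}^m(v_{k,1}-v'_{k,1})$$
satisfies
$$\sigma(v(w))=\tfrac1{32}\rho_0(w)-\sum_{k=1}^m\rho_k(w)\le1 .$$

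By Lemma 3.8, the convex quadratics
$$f_j(x,v)=h_j(v)+|Tx-q-\sigma(v)u|^2$$
have an efficient solution if and only if $\sigma(v(w))>0$ for some $w\in\Delta$. They are computable in polynomial time.

*Step 3: correctness.* Suppose that the original system is solvable. Choose $\alpha,\alpha'$ satisfying the main equations, and put $e_0=1/4$ and $e_{i+1}=e_i^2/4$. Give the remaining mass to $w_*$. Then $r_k=0$ for $k\ge1$ and $r_0>0$, so $\sigma(v(w))>0$.

Conversely, suppose that $\sigma(v(w))>0$. Then $|r_k|<e_L/4$ for every $k\ge1$. In particular,
$$e_{i+1}\le e_i^2/4+e_L/4 .$$
If $e_{i+1}\ge e_L$, this gives $e_{i+1}\le e_i^2/3\le e_i$, and hence $e_i\ge e_L$. By downward induction, $e_{i+1}\le e_i^2/3$ for all $i$. Since $e_0\le1$, we get $e_L\le3^{1-2^L}$. Every main equation therefore holds up to this error, and the original system is solvable. □

The number of objectives in Theorem 3.13 grows with the input. If linear constraints are allowed, two objectives already give NP-hardness. We use an exponentially long parametric path, an idea that goes back to [20]; see [9] for its use in encoding NP-hard problems.

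**Theorem 3.14.** *If linear constraints over $\mathbb F$ may be added to (1.1), then deciding whether $E\ne\emptyset$ is NP-hard for two linear objectives.*

*Proof.* We reduce from 3-SAT [11]. Attach a variable $t_i$ to the $i$th Boolean variable, $0\le i\le\nu$, and give its two literals the values $\pm(t_i-\frac12)$. Attach a variable $m_C$ to each clause $C$, and take one more variable $s$. Let $\Pi$ be the polytope on which all variables lie in $[0,1]$ and
$$t_i\le\min(2t_{i-1},2-2t_{i-1}),\qquad m_C\ge\max(0,\text{values of the literals of }C),\qquad s\le\min_Cm_C .$$

List the variables other than $t_0$, in this order, as $y_1,\dots,y_r$. The displayed constraints read $\varepsilon_i(y_i-\phi_i)\ge0$, with $\varepsilon_i=\pm1$. Here $\phi_i$ depends only on earlier variables, takes values in $[0,1]$, and is $2$-Lipschitz in the maximum norm. Let $y^*(t_0)$ be the point at which all these constraints are equalities. Put $g(y)=\sum_i8^{-i}\varepsilon_iy_i$.

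For $(t_0,y)\in\Pi$, write $d=y-y^*(t_0)$. The constraints give $\varepsilon_id_i\ge-2\sum_{j<i}|d_j|$, and therefore $\varepsilon_id_i\ge|d_i|-4\sum_{j<i}|d_j|$. Summing, we obtain
$$g(y)-g(y^*(t_0))\ge\tfrac37\sum_i8^{-i}|d_i| .$$
Also $y_i^*$ is $2^i$-Lipschitz, so $g\circ y^*$ is $\frac13$-Lipschitz. It follows that the efficient set of $(g+t_0,\ g-t_0)$ on $\Pi$ is exactly the path $\{(t_0,y^*(t_0)):0\le t_0\le1\}$.

Now add the constraints $x\in K$ and $Tx=q+su$. By (3.2), the feasible set projects onto $\Pi\cap\{s>0\}$. A point of this set that is dominated in $\Pi$ is also dominated by a midpoint with $s>0$. So an efficient solution exists if and only if $s>0$ somewhere on the path.

At such a point, every clause has a literal of positive value, so the formula is satisfiable. Conversely, every strict sign pattern of the numbers $t_i-\frac12$ occurs on the path. To obtain it, start from $t_\nu\in\{\frac14,\frac34\}$ and choose $t_{i-1}=t_i/2$ or $1-t_i/2$ as required. A satisfying assignment therefore gives $s>0$. □

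This completes the proof of Theorem 1.4.

*Remark 3.15.* Theorem 3.13 limits all methods built from semidefinite programs. Consider a polynomial-time real RAM algorithm with an oracle that returns a solution of a given LMI or reports that there is none. Suppose that it decides $\mathrm{EFF}(K,\mathbb F)$, whichever solutions the oracle returns.

By [22], infeasibility of an LMI has a real certificate of polynomial length that can be checked in polynomial time. Hence a rejecting run can be guessed and verified. By (C1) and Theorem 3.13, $\exists\mathbb R$ would then be closed under complement.

**Example 3.16.** For the constraint (1.3), take $Tx=x_1$. Then $D=(0,\infty)$, and (3.2) holds with $q=0$ and $u=1$. So Theorems 3.13 and 3.14 hold with $\mathbb F=\mathbb Q$.

The failure of Theorem 3.2 is already visible for $f_1=(x_1+1)^2$ and $f_2=(x_1-1)^2$. Every feasible point with $x_1\le1$ is efficient. Yet (1.2) at $z=(3,1)$ asks for the minimum of $2x_1^2+2$ on $0<x_1\le3$, which is not attained.

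## 4. Conclusions

For a fixed LMI, with arbitrary free variables and convex polynomial objectives, we have obtained two exact criteria. All efficient sets are connected if and only if $K$ has bounded lifts. All non-dominated sets are connected if and only if $K$ is asymptote-free. In either case, the nonempty sets in question are then contractible.

On an asymptote-free set, one hybrid problem settles existence, so the existence assumption of [15] can be checked by the method itself. A single asymptote makes this assumption $\exists\mathbb R$-complete to check, for algebraic data and a suitable coefficient field.

The running time in Theorem 3.3 depends on $K$ and $\mathbb F$, and we claim no polynomial bound when the LMI is part of the input. Our $\exists\mathbb R$-hardness proof uses an unbounded number of objectives. We do not know whether a fixed number suffices when the LMI is allowed to vary.

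## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, *The art gallery problem is ∃ℝ-complete*, J. ACM **69** (2022), Art. 4.

[2] A. A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program. **169** (2018), 69–94.

[3] A. A. Ahmadi and J. Zhang, *On the complexity of testing attainment of the optimal value in nonlinear optimization*, Math. Program. **184** (2020), 221–241.

[4] P. A. Beling, *Exact algorithms for linear programming over algebraic extensions*, Algorithmica **31** (2001), 459–478.

[5] E. G. Belousov and D. Klatte, *A Frank–Wolfe type theorem for convex polynomial programs*, Comput. Optim. Appl. **22** (2002), 37–48.

[6] H. P. Benson, *Existence of efficient solutions for vector maximization problems*, J. Optim. Theory Appl. **26** (1978), 569–580.

[7] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

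[8] T. Boege, *Incidence geometry in the projective plane via almost-principal minors of symmetric matrices*, arXiv:2103.02589.

[9] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, ACM Trans. Algorithms **15** (2019), Art. 5.

[10] J. Erickson, I. van der Hoog and T. Miltzow, *Smoothing the gap between NP and ∃ℝ*, Proc. 61st IEEE Symposium on Foundations of Computer Science (2020), 1022–1033.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] V. T. Hieu, *A connectedness result for convex polynomial multi-objective optimization without boundedness*, arXiv:2610.01029.

[14] G. Jeronimo and D. Perrucci, *On the minimum of a positive polynomial over the standard simplex*, J. Symbolic Comput. **45** (2010), 434–442.

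[15] L. Jiao, J. H. Lee, Y. Ogata and T. Tanaka, *Multi-objective optimization problems with SOS-convex polynomials over an LMI constraint*, Taiwanese J. Math. **24** (2020), 1021–1043.

[16] V. Klee, *Asymptotes and projections of convex sets*, Math. Scand. **8** (1960), 356–362.

[17] J. H. Lee, N. Sisarat and L. Jiao, *Multi-objective convex polynomial optimization and semidefinite programming relaxations*, J. Global Optim. **80** (2021), 117–138.

[18] J. E. Martínez-Legaz, D. Noll and W. Sosa, *Minimization of quadratic functions on convex sets without asymptotes*, J. Convex Anal. **25** (2018), 623–641.

[19] H. Mirkil, *New characterizations of polyhedral cones*, Canad. J. Math. **9** (1957), 1–4.

[20] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program. **19** (1980), 213–219.

[21] B. Peleg, *Topological properties of the efficient point set*, Proc. Amer. Math. Soc. **35** (1972), 531–536.

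[22] M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Program. **77** (1997), 129–162.

[23] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[24] M. Schaefer and D. Štefankovič, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst. **60** (2017), 172–193.

[25] S. Smale, *A Vietoris mapping theorem for homotopy*, Proc. Amer. Math. Soc. **8** (1957), 604–610.
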